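# SELECTING A MINIMIZER UNDER DETERMINISTIC SUBGRADIENT NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a convex function has a sharp set of minima with modulus $\mu$, subgradient methods reach the optimal value despite persistent noise of any size $R<\mu$. We ask whether the minimizer that is found can also be made independent of the noise. We consider Lipschitz functions on $\Re^n$ with a bounded sharp set of minima and known constants, accessed only through noisy subgradients. We show that a noise-independent minimizer can be approximated to arbitrary accuracy if and only if $R<\mu/2$. In that range, for $n\ge2$ and sufficiently fine accuracy, the optimal number of subgradients is $(1-R^2/\mu^2)^{-n/2}$, up to a factor polynomial in $n$, the condition number, $\mu/(\mu-2R)$, and the inverse relative accuracy. Up to a factor of the same kind, we also determine the entire tradeoff between the number of subgradients and the distance by which the noise can move the answer.

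## 1. INTRODUCTION

Consider the minimization over $\Re^n$ of a convex function $f:\Re^n\to\Re$, with optimal value $f^*$ and optimal set $X^*$. The only access to $f$ is an oracle that, at a query point $x_k$, returns

$$\tilde g_k=g_k+r_k,\qquad g_k\in\partial f(x_k),\qquad \|r_k\|\le R. \tag{1.1}$$

The choice of $g_k$ and $r_k$ may depend on all queries made so far. We write $\|\cdot\|$ for the Euclidean norm, $x'y$ for the inner product, $\mathcal P_Y$ for projection on a closed convex set $Y$, and $B(x,\rho)$ for a closed ball. We use the following assumption throughout.

**Assumption 1.1:** All subgradients of $f$ have norm at most $C$. The set $X^*$ is nonempty, is contained in $B(x_0,D)$, and is a sharp set of minima (cf. Burke and Ferris [BuF93]):

$$f(x)-f^*\ge\mu\,dist(x,X^*),\qquad\forall\ x\in\Re^n .$$

The point $x_0$ and the scalars $C\ge\mu>0$, $D>0$, and $R\ge0$ are known.

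Nedić and Bertsekas [NeB10] showed that under sharpness the subgradient method with diminishing stepsize attains $f^*$ in the limit whenever $R<\mu$. Such noise has no effect on the value obtained, but it may still decide which point of $X^*$ is obtained. We ask whether any method can prevent this, and at what cost.

Denote

$$p=\mathcal P_{X^*}[x_0],\qquad d=\|x_0-p\|,\qquad \theta=R/\mu .$$

We say that a possibly randomized method has *spread* $t\ge0$ and *accuracy* $\eta>0$ if, for every $f$ satisfying Assumption 1.1, there is a point $s(f)$ with the following property. For every oracle (1.1), with probability at least $0.9$ the output $x$ satisfies

$$dist(x,X^*)\le\eta,\qquad \|x-s(f)\|\le td+\eta . \tag{1.2}$$

Spread zero thus means that, to within $\eta$, the answer does not depend on the noise. Our methods have $s(f)=p$. Our lower bounds allow any $s(f)$, even one that depends on the random seed of the method. The cost of a method is its worst-case number of oracle calls.

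For $\theta<1/2$, let

$$t^*=\frac{\theta}{\sqrt{1-\theta^2}},\qquad \Phi=\big[(1+t^2)(1-\theta^2)\big]^{-n/2}. \tag{1.3}$$

There are three regimes:

(a) *High noise.* If $R\ge\mu/2$, no method has finite spread and accuracy $\eta<D/4$, whatever its cost.

(b) *Low noise and large spread.* If $R<\mu/2$, every spread $t>t^*$ is attained by a deterministic method whose cost does not depend on $n$.

(c) *Low noise and small spread.* If $R<\mu/2$, $n\ge2$, $0\le t\le t^*$, and $\eta\le D/(4n)$, then the least possible cost lies between $\Phi/4$ and $\Phi$ times a polynomial in $n$, $C/\mu$, $1/(1-2\theta)$, and $D/\eta$.

In particular, suppose that the last three quantities in (c) are polynomially bounded in $n$. Then spread zero has polynomial cost exactly when $R=O\big(\mu\sqrt{(\log n)/n}\big)$. Hence finding a minimizer, finding a noise-independent minimizer, and finding one efficiently have three different noise thresholds. We make no attempt to optimize the polynomial factor.

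Exact convergence under persistent noise goes back to Polyak [Pol78], who treated a unique sharp minimum. Sets of minima were treated by Solodov and Zavriev [SoZ98] and in [NeB10], and rates were given by Johnstone and Moulin [JoM20]. These results control the value or the distance to $X^*$, but not the position within $X^*$. In the absence of noise, a particular solution can be selected by exact regularization (see Friedlander and Tseng [FrT07]).

The closest line of work is the study of reproducibility, begun by Ahn et al. [AJJ22]. They consider, among other cases, nonsmooth convex problems solved to accuracy $\epsilon$ in value by $N$ iterations, with $R=O(\epsilon)$. They show that the squared distance between two runs is of order $1/(N\epsilon^2)+R^2/\epsilon^2$, the lower bound being for methods that move in the span of past subgradients. Zhang et al. [ZYK23] combine reproducibility with near-optimal gradient complexity for smooth problems. Dahl, Paudice, and Svendsen [DPS26] give high-probability bounds for biased stochastic subgradients. In these guarantees the bias must tend to zero if both the optimization error and the distance between runs are to vanish. Here $R$ stays fixed while both vanish, and the lower bounds apply to all methods.

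We borrow several tools. These are the geometric stepsizes of Shor (see Goffin [Gof77] and [Pol78]), the simplex exchange of Lenstra [Len83], optimization from membership tests [GLS88], and the grid walk of Applegate and Kannan [ApK91]. Hiding a direction by concentration of measure is a familiar way to prove lower bounds. It was used for inexact function values by Singer and Vondrák [SiV15] and by Risteski and Li [RiL16]. The main new step is the upper bound in (c), which turns a projection accurate only to a constant factor into an arbitrarily accurate one at the optimal exponential cost.

**Motivating Example**

In Lagrangian decomposition the minimizers of $f$ represent prices, and they are often not unique. Two runs with different rounding errors may then announce different prices, both optimal. For instance, let $f(x)=\mu\max\{|x|-1,0\}$ on the real line, and let $r_k\equiv\pm R$ with $0<R<\mu$. The noisy method is then the exact subgradient method for $f(x)\pm Rx$, whose only minimizer is $\mp1$. Arbitrarily small noise therefore moves the answer across all of $X^*$. Adding a fixed regularizer $\lambda x^2/2$ changes the minimizer to $\mp\min\{1,R/\lambda\}$, which still depends on the noise.

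**Paper Organization**

Section 2 constructs an approximate projection on $X^*$ and proves (b). Section 3 proves the upper bound in (c). Section 4 proves the lower bound in (c), and also (a). Section 5 treats constraints and sums of functions. In Sections 2–4 we rescale $x$ and $f$ so that $\mu=D=1$. Then $R=\theta$, and $C$ is the condition number.

## 2. SELECTION AT A DIMENSION-FREE COST

In this section and the next, we assume that $\gamma=1-2\theta>0$. We begin with a version of the classical estimate for geometric stepsizes.

**Lemma 2.1:** Let $Z\subset Y$ be nonempty closed convex sets, let $0<2\nu\le H$ and $0<\tau\le\Delta$, and set $q=\nu^2/H^2$ and $\Delta_k=\Delta(1-q)^{k/2}$. Starting from $y_0\in Y$ with $dist(y_0,Z)\le\Delta$, iterate

$$y_{k+1}=\mathcal P_Y\Big[y_k-\frac{\nu\Delta_k}{H^2}\,h_k\Big] \tag{2.1}$$

until $\Delta_k\le\tau$. Assume that at each step

$$\|h_k\|\le H,\qquad h_k'\big(y_k-\mathcal P_Z[y_k]\big)\ge2\nu\,dist(y_k,Z)-\nu\tau . \tag{2.2}$$

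Then the final point is within $\tau$ of $Z$, and there are at most $1+(2/q)\log(\Delta/\tau)$ steps.

**Proof:** Let $e_k=dist(y_k,Z)$, and suppose that $e_k\le\Delta_k$ and $\tau<\Delta_k$. Since projection is nonexpansive, Eq. (2.2) gives

$$e_{k+1}^2\le e_k^2-4q\Delta_ke_k+3q\Delta_k^2 .$$

The right side is convex in $e_k$. Its values at $0$ and $\Delta_k$ are $3q\Delta_k^2$ and $(1-q)\Delta_k^2$. Since $q\le1/4$, we obtain $e_{k+1}\le\Delta_{k+1}$, and the result follows by induction. **Q.E.D.**

The iteration (2.1) does not involve $Z$, so the lemma can be applied to several sets $Z$ in the same run. We next show that sharpness survives restriction to a ball that reaches far enough into $X^*$.

**Lemma 2.2:** Let $Y=B(v,\rho)$ with $\rho>0$, and let $dist(v,X^*)\le\rho\sqrt{1-\sigma^2}$ for some $\sigma\in(0,1)$. Then

$$dist(y,X^*)\ge\sigma\,dist(y,X^*\cap Y),\qquad\forall\ y\in Y .$$

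**Proof:** Let $\bar y=\mathcal P_{X^*\cap Y}[y]$ and $h=y-\bar y$, and assume that $h\neq0$. Since $X^*$ meets the interior of $Y$, the vector $h$ is the sum of a normal $\zeta$ to $X^*$ at $\bar y$ and a normal to $Y$ at $\bar y$. If the latter is zero, then $\bar y=\mathcal P_{X^*}[y]$ and we are done.

Otherwise $h=\zeta+se$, where $s>0$ and $e=(\bar y-v)/\rho$ is a unit vector. Since $y\in Y$, we have $e'h\le0$. Hence $\zeta'e<0$ and $\zeta'h\ge\|h\|^2$. From $\zeta'(\mathcal P_{X^*}[v]-\bar y)\le0$ we get

$$\rho\,|\zeta'e|=\zeta'(v-\bar y)\le\zeta'\big(v-\mathcal P_{X^*}[v]\big)\le\rho\sqrt{1-\sigma^2}\,\|\zeta\| .$$

The component of $\zeta$ orthogonal to $e$ therefore has norm at least $\sigma\|\zeta\|$. It is also the component of $h$ orthogonal to $e$, so $\|h\|\ge\sigma\|\zeta\|$. Thus $dist(y,X^*)\ge\zeta'h/\|\zeta\|\ge\sigma\|h\|$. **Q.E.D.**

**Proposition 2.1:** Let $\theta<1/2$, $\theta<\sigma\le3/5$, $a=(1-\sigma^2)^{-1/2}$, and $0<\tau\le\Delta$. There is a deterministic procedure that, given $v$ with $dist(v,X^*)\le\Delta$, returns a point $\Pi(v)$ with

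$$dist\big(\Pi(v),X^*\big)\le\tau,\qquad \|\Pi(v)-v\|\le a\,dist(v,X^*)+3\tau . \tag{2.3}$$

Its cost is polynomial in $C$, $1/\gamma$, $1/(\sigma-\theta)$, and $\log(\Delta/\tau)$, and does not depend on $n$.

**Proof:** Let $\sigma_1=(\theta+\sigma)/2$ and $a_1=(1-\sigma_1^2)^{-1/2}$. Consider the radii $\rho=\tau(a/a_1)^j$, $j=0,1,\ldots$, up to the first that is at least $a_1\Delta$. They are all at most $2\Delta$. Their number is polynomially bounded, because $(a/a_1)^2\ge1+(\sigma-\theta)^2/4$. For each radius we make two runs of (2.1), with $H=C+1$.

*First run.* Start at $v$, with $Y=B(v,\rho)$, $h_k=\tilde g_k$, $\nu=(\sigma_1-\theta)/2$, initial distance bound $\rho$, and tolerance $\gamma\tau/4$. Call the result $y$.

*Second run.* Start at $y$, with $Y=\Re^n$, $\nu=\gamma/4$, initial distance bound $3\Delta$, and tolerance $\tau$. Use $h_k=\tilde g_k+u_k/2$, where $u_k$ is a subgradient of $\|\cdot-y\|$ at $y_k$. Call the result $z$.

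Among the points $z$, we return the one closest to $v$.

In every second run, sharpness gives

$$h_k'\big(y_k-\mathcal P_{X^*}[y_k]\big)\ge\big(1-\theta-\tfrac12\big)dist(y_k,X^*)=\tfrac\gamma2\,dist(y_k,X^*).$$

By Lemma 2.1, every $z$ is within $\tau$ of $X^*$.

Now take the smallest radius with $\rho\ge a_1dist(v,X^*)$, so that $\rho\le\max\{\tau,a\,dist(v,X^*)\}$. By Lemma 2.2, the first run satisfies Eq. (2.2) with $Z=X^*\cap B(v,\rho)$. Hence $\|y-\bar y\|\le\gamma\tau/4$ for some $\bar y\in X^*$. In the second run we have $g_k'(y_k-\bar y)\ge0$ and $u_k'(y_k-\bar y)\ge\|y_k-\bar y\|-2\|y-\bar y\|$. Therefore

$$h_k'(y_k-\bar y)\ge\big(\tfrac12-\theta\big)\|y_k-\bar y\|-\frac{\gamma\tau}4 .$$

Lemma 2.1 with $Z=\{\bar y\}$ gives $\|z-\bar y\|\le\tau$. Thus $\|z-v\|\le\rho+2\tau$, which proves Eq. (2.3). **Q.E.D.**

The second run explains the threshold $\mu/2$. The pull toward $y$ must be stronger than the noise, and weaker than what remains of the slope after the noise is subtracted.

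To pass from Eq. (2.3) to a bound on the spread, we use the projection inequality

$$\|\bar x-p\|^2\le\|\bar x-x_0\|^2-d^2,\qquad\forall\ \bar x\in X^*. \tag{2.4}$$

**Proposition 2.2:** Let $\theta<1/2$, $t>t^*$, and $0<\eta\le1$. There is a deterministic method with spread $t$, accuracy $\eta$, and $s(f)=p$. Its cost is polynomial in $C$, $1/\gamma$, $1/(t-t^*)$, and $\log(1/\eta)$, and does not depend on $n$.

**Proof:** Choose $\sigma$ so that $\sqrt{a^2-1}=\min\{t,3/4\}$. Then $\sigma\le3/5$ and $\sigma-\theta\ge\min\{1/10,(t-t^*)/2\}$. Let $x=\Pi(x_0)$ and $\bar x=\mathcal P_{X^*}[x]$. We have $\|\bar x-x_0\|\le ad+4\tau$, so Eq. (2.4) gives $\|x-p\|\le td+7\sqrt\tau$ for $\tau\le1$. Take $\tau=\eta^2/49$. **Q.E.D.**

## 3. SELECTION WITH ARBITRARILY SMALL SPREAD

In this section we let $n\ge2$, $0\le t\le t^*$, and $0<\eta\le1$. We fix

$$\sigma=\theta+\frac1{10n},\qquad \psi=\arctan\Big(t+\frac{\eta}{20n}\Big),\qquad c=\frac{\sin\psi}{\sigma},\qquad\lambda=\frac{\sqrt{1-\sigma^2}}{\cos\psi}.$$

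Since $\eta/(40n)\le\sin\psi\le\theta+1/(20n)$ and $\sigma\le0.55$, we have

$$a\le1.2,\qquad \frac{\eta}{40n}\le c\le1-\frac1{20n},\qquad\frac12<\lambda<1,\qquad\lambda^{-n}\le2\Phi . \tag{3.1}$$

Let $L=4n^2$. We use the procedure $\Pi$ with $\Delta=3L$, which covers all the calls below, and with a tolerance $\tau\le1/2$ to be chosen. Define

$$Q=X^*+B(0,2\tau)\subset B(x_0,2).$$

By Eq. (2.3), every call satisfies

$$\Pi(v)\in Q,\qquad\|\Pi(v)-v\|\le a\,dist(v,Q)+6\tau . \tag{3.2}$$

The method proceeds in *rounds*. In each round it holds a nondegenerate simplex $\Sigma\subset Q$. The first is a regular simplex inscribed in $B(\Pi(x_0),\tau)$. View $\Sigma$ as an affine image of a regular simplex, and let $\bar z+E$ be the image of the inscribed ball, where $E$ is an ellipsoid centered at the origin. The part of $Q$ explored in the round is

$$S=Q\cap(\bar z+LE).$$

A round *ends* as soon as any call of $\Pi$ returns a point outside $\bar z+LE$, or equivalently outside $S$.

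The vertices of $\Sigma$ lie in $\bar z+nE$, and $2n(n+1)\le L$. A point that ends the round therefore has a barycentric coordinate of absolute value greater than $2$. We substitute the point for the corresponding vertex, which at least doubles the volume of $\Sigma$, and start a new round. Since the first simplex contains a ball of radius $\tau/n$, the number of rounds is at most

$$I=1+n\log_2(2n/\tau). \tag{3.3}$$

We will show that distances to $S$ can be computed almost exactly. We will then show that if $S$ misses a much better point of $Q$, a suitable random call of $\Pi$ ends the round with probability about $\lambda^n$.

**Distances to the Explored Set**

We use the following form of Theorem 4.3.13 of Grötschel, Lovász, and Schrijver [GLS88].

*Let $G\subset\Re^m$, $m\le n$, be closed and convex, with $B(0,1)\subset G\subset B(0,L)$. Let $F$ be a known convex $2$-Lipschitz function with $F(0)=0$, and let $0<\epsilon<1$. There is a number $N_0$, polynomial in $n$ and $\log(1/\epsilon)$ and independent of $G$ and $F$, with the following property. Suppose that a test, given $\xi$, correctly asserts either that $\xi\notin G$ or that $dist(\xi,G)\le2^{-N_0}$. Then a deterministic algorithm finds $\xi\in G$ with $F(\xi)\le\min_GF+\epsilon/2$, using at most $N_0$ tests.*

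(With tolerance $\epsilon_1$, the cited theorem gives a point within $\epsilon_1$ of $G$ that is $\epsilon_1$-optimal relative to $(1-\epsilon_1)G$. Take $\epsilon_1=\epsilon/(10L)$ and divide that point by $1+\epsilon_1$.)

**Lemma 3.1:** For $0<\epsilon<1$, one can choose $\tau\le\epsilon/2$, with $\log(1/\tau)$ polynomial in $n$ and $\log(1/\epsilon)$, so that the following holds. In any round and for any $v$, at most $N_0$ calls of $\Pi$ either end the round or produce a point $x$ with

$$dist(x,S)\le\epsilon,\qquad\big|\,\|x-v\|-dist(v,S)\,\big|\le\epsilon .$$

**Proof:** Let $\Lambda=2L\max\{2^{N_0},1/\epsilon\}$ and $\tau=\Lambda^{-n-1}$. The ellipsoid $E$ has $n$ semiaxes. Hence for some $\delta\in\{\Lambda^{-1},\ldots,\Lambda^{-n-1}\}$, none has length in $(\delta,\Lambda\delta]$.

Let $A$ be the $n\times m$ matrix whose columns are the semiaxis vectors longer than $\Lambda\delta$. Since $\bar z+E\subset Q$, we have $\|A\|\le2$. Write each $x$ as $\bar z+A\xi(x)+x^\perp$, with $x^\perp$ orthogonal to the range of $A$. The map $\xi(\cdot)$ is Lipschitz with constant $1/(\Lambda\delta)$, and

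$$\|x^\perp\|\le L\delta\le\epsilon/2,\qquad\forall\ x\in S. \tag{3.4}$$

If $m=0$, return $\bar z$. Otherwise, the set $G=\xi(S)$ lies between $B(0,1)$ and $B(0,L)$.

To test a point $\xi$, reject it if $\|\xi\|>L$. Otherwise compute $z=\Pi(\bar z+A\xi)$, which lies in $S$ unless the round ends. Accept $\xi$ if and only if $\|z-\bar z-A\xi\|\le2L\delta$.

If $\xi\in G$, then by Eqs. (3.2) and (3.4) this norm is at most $aL\delta+6\tau\le2L\delta$, so every rejection is correct. If $\xi$ is accepted, then $\xi(z)\in G$ and $\|\xi(z)-\xi\|\le2L/\Lambda\le2^{-N_0}$. The test is therefore valid.

Apply the cited algorithm to $F(\xi)=\|\bar z+A\xi-v\|-\|\bar z-v\|$, and return $x=\bar z+A\xi$. Both claimed inequalities follow from Eq. (3.4). **Q.E.D.**

**Leaving the Explored Set**

Let $b=dist(x_0,S)$. We call a round *deficient* if

$$b\ge\eta/4,\qquad dist(x_0,Q)\le b\cos\psi . \tag{3.5}$$

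The next lemma is the source of the exponent in Eq. (1.3).

**Lemma 3.2:** Let $T=(\eta/n)^\kappa$, where $\kappa$ is a sufficiently large absolute constant, and let

$$U(v)=dist(v,S)+c\big(\|v-x_0\|-b\big).$$

In a deficient round, the probability distribution with density proportional to $e^{-U/T}$ gives mass at least $\lambda^nT^2/5000$ to the set

$$W=\big\{v\in B(x_0,3)\mid dist(v,S)\ge a\,dist(v,Q)+T/4\big\}.$$

**Proof:** Place the origin at $\mathcal P_S[x_0]$. Write $x_0=bu$ and $\mathcal P_Q[x_0]=\ell w$, with $u$ and $w$ unit vectors. Then $u'z\le0$ for all $z\in S$. By Eq. (3.5), we have $u'w\ge\sin\psi$ and $\ell\ge b(1-\cos\psi)$.

In this proof, $O(\cdot)$ hides a factor bounded by a fixed power of $n/\eta$, independent of $\kappa$. Thus the reciprocals of $b$, $\ell$, $c$, $1-c$, and $\sin\psi$ are $O(1)$. Since $n/\eta\ge2$, a large $\kappa$ makes each term $O(T^{3/2})$ an arbitrarily small fraction of $T$.

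*Step 1 (Localization).* Let $h(v)=\|v-x_0\|-b$. This function is convex, $h(0)=0$, and

$$\|\nabla h(v)+u\|\le2\|v\|/b\quad(v\ne x_0),\qquad h(z)\ge-u'z\ge0\quad(z\in S). \tag{3.6}$$

For a point $v$, let $z=\mathcal P_S[v]$ and $\rho=\|v-z\|$. Then

$$U(v)\ge(1-c)\rho+c\,h(z)\ge0,\qquad \|z\|^2\le h(z)\big(2b+h(z)\big).$$

Hence $U(v)\le3nT$ implies that

$$\rho=O(T),\qquad h(z)=O(T),\qquad\|z\|+\|v\|=O(\sqrt T). \tag{3.7}$$

In particular, this level set lies in the unit ball.

Let $M_0=\int e^{-U/T}$. Since $U(v/2)\le U(v)/2$, the integral over $\{U>3nT\}$ is at most $e^{-3n/2}2^nM_0\le M_0/2$. Let $V$ be a two-dimensional subspace containing $u$ and $w$. For $\omega\in V^\perp$, let $\bar U(\omega)$ be the minimum of $U$ on the plane $\omega+V$, and let $\Omega=\{\omega\mid\bar U(\omega)\le3nT\}$. Integrating plane by plane, we obtain

$$M_0\le2\pi\int_\Omega e^{-\bar U(\omega)/T}\,d\omega . \tag{3.8}$$

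(For $n=2$, the integral means the value at $\omega=0$.)

*Step 2 (A vector in $V$).* There is a vector $y\in V$ with

$$\|y\|^2=1-\lambda^2(1-c^2),\qquad u'y\ge c,\qquad w'y\ge\sigma . \tag{3.9}$$

To see this, suppose first that $w=u\sin\psi+u_1\cos\psi$, with $u_1$ a unit vector orthogonal to $u$. Using $\sin\psi=c\sigma$ and $1-\lambda^2=\sigma^2(1-c^2)/\cos^2\psi$, we find that

$$y=cu+\frac{\sigma(1-c^2)}{\cos\psi}\,u_1$$

satisfies Eq. (3.9) with equalities. In general, the two inequalities define arcs of fixed lengths on a fixed circle, centered at the directions $u$ and $w$. These arcs still meet when the angle between $u$ and $w$ is smaller.

*Step 3 (A point of $W$ in each contracted plane).* Fix $\omega\in\Omega$, let $v$ minimize $U$ on $\omega+V$, and define $z$ and $\rho$ as in Step 1. If $\rho>0$, then $U$ is differentiable at $v$, and its gradient is orthogonal to $V$. By Eqs. (3.6) and (3.7),

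$$\mathcal P_V[v-z]=\rho\big(cu+O(\sqrt T)\big). \tag{3.10}$$

This also holds if $\rho=0$. Define

$$\zeta=\rho y+\lambda\,\mathcal P_{V^\perp}[v-z].$$

Equations (3.9) and (3.10), together with $1-\sigma^2=1/a^2$, give

$$\|\zeta\|=\rho+O(T^{3/2}),\qquad u'\zeta\ge c\rho,\qquad w'\zeta\ge\sigma\rho,\qquad\|\zeta-(w'\zeta)w\|\le\frac\rho a+O(T^{3/2}). \tag{3.11}$$

The points $v(s)=\lambda z+\zeta+sw$, $s\ge0$, lie in the plane $\lambda\omega+V$. Since $\lambda z\in S$, we have $dist(v(0),S)<\rho+T$. On the other hand,

$$dist\big(v(s),S\big)\ge u'v(s)\ge s\sin\psi-h(z).$$

Hence for some $s=O(T)$, the point $\hat v=v(s)$ satisfies $dist(\hat v,S)=\rho+T$.

We first estimate $U(\hat v)$. By Eqs. (3.6), (3.7), (3.10), and (3.11), and since $h(\lambda z)\le h(z)$,

$$\begin{aligned}h(\hat v)&=h(\lambda z)-u'(\zeta+sw)+O(T^{3/2})\le h(z)-c\rho+O(T^{3/2}),\\ h(v)&=h(z)-u'(v-z)+O(T^{3/2})=h(z)-c\rho+O(T^{3/2}).\end{aligned}$$

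It follows that $U(\hat v)\le\bar U(\omega)+2T$.

We next estimate $dist(\hat v,Q)$. Let $s_1=s+w'\zeta$. Then $s_1=O(T)$ and $0\le s_1\le\ell$. The point $(1-s_1/\ell)\lambda z+s_1w$ belongs to $Q$ by convexity, and it is within $O(T^{3/2})$ of $\lambda z+s_1w$. The last relation in Eq. (3.11) now gives $a\,dist(\hat v,Q)\le\rho+O(T^{3/2})$. Therefore

$$dist(\hat v,S)-a\,dist(\hat v,Q)\ge T/2 .$$

*Step 4 (Integration).* The left side of the last inequality is $2.2$-Lipschitz in $\hat v$, and $U$ is $2$-Lipschitz. Also $\|\hat v\|=O(\sqrt T)$ and $b\le2$. So the disc of radius $T/10$ about $\hat v$ in the plane $\lambda\omega+V$ lies in $W$, and on it $U\le\bar U(\omega)+3T$. The map $\omega\mapsto\lambda\omega$ has Jacobian $\lambda^{n-2}$, so

$$\int_We^{-U/T}\ge\lambda^{n-2}\,\frac{\pi T^2}{100}\,e^{-3}\int_\Omega e^{-\bar U(\omega)/T}\,d\omega .$$

Comparing with Eq. (3.8), and using $200e^3<5000$, we obtain the result. **Q.E.D.**

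**The Selection Procedure**

To sample from this distribution, we use the following result. It is the conductance bound of Applegate and Kannan [ApK91] combined with the mixing estimate of Sinclair and Jerrum [SiJ89] (see also [BST14]).

*Divide a cube in $\Re^n$ into $J^n$ equal cubic cells. Let $F$ be a convex function whose Lipschitz constant is at most the reciprocal of the cell diameter. Consider the lazy nearest-neighbor Metropolis walk on the cell centers, with stationary weights proportional to $e^{-F}$. After a number $K$ of steps that is polynomial in $n$ and $J$, from any start, each center has at least half of its stationary probability.*

We apply this to $F=U/T$ on the cube $x_0+[-4,4]^n$, with $J=\lceil160\sqrt n/T\rceil$, so that the cells have diameter at most $T/20$. The walk uses only differences of values of $U$, so it does not need $b$. We set

$$\pi_0=\frac{\lambda^nT^2}{25000},\qquad\epsilon=\min\Big\{\frac{\eta^2}{100},\frac{\pi_0T}{4K}\Big\}.$$

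We then take $\tau$ from Lemma 3.1, $I$ from Eq. (3.3), and $M=\lceil\log(10I)/\pi_0\rceil$. Each round consists of the following steps, which are abandoned as soon as the round ends.

**Step 1** (*Probing*) Repeat $M$ times: run the walk for $K$ steps, evaluating $dist(\cdot,S)$ by Lemma 3.1, and call $\Pi$ at the final center.

**Step 2** (*Termination*) Apply Lemma 3.1 with $v=x_0$, output the resulting point $x$, and stop.

**Proposition 3.1:** Let $\theta<1/2$, $n\ge2$, $0\le t\le t^*$, and $0<\eta\le1$. The selection procedure has spread $t$ and accuracy $\eta$, with $s(f)=p$. Its cost is at most $\Phi$ times a polynomial in $n$, $C$, $1/\gamma$, and $1/\eta$.

**Proof:** Since $\lambda>1/2$, the quantities $\log(1/\epsilon)$, $\log(1/\tau)$, $N_0$, $I$, and $K$ are polynomially bounded. By Eq. (3.1), so is $M/\Phi$. The cost estimate now follows from Prop. 2.1.

Condition on the history up to the start of a deficient round. This fixes $S$. If a cell meets $W$, its center $v$ satisfies

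$$dist(v,S)\ge a\,dist(v,Q)+T/8>a\,dist(v,Q)+6\tau .$$

By Eq. (3.2), a call of $\Pi$ at such a center returns a point outside $S$ and ends the round.

The function $U/T$ varies by at most $0.1$ on each cell. By Lemma 3.2, the walk with exact values of $U$ therefore finishes at such a center with probability at least

$$\tfrac12e^{-0.2}\lambda^nT^2/5000\ge2\pi_0 .$$

The evaluation errors change each acceptance probability by at most $2\epsilon/T$. Drive the actual walk and the exact walk with the same random numbers. They agree for as long as the round lasts, except on an event of probability at most $4K\epsilon/T\le\pi_0$. Hence each probe ends the round with conditional probability at least $\pi_0$. The probability that the procedure stops in a deficient round is thus at most $Ie^{-M\pi_0}\le0.1$.

Suppose that it stops in a round that is not deficient. Then either $b<\eta/4$ or $b<d/\cos\psi$, so

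$$b^2-d^2\le\max\{\eta^2/16,\ d^2\tan^2\psi\}.$$

Let $\bar x=\mathcal P_{X^*}[x]$. We have $\|x-\bar x\|\le\epsilon+2\tau\le2\epsilon$ and $\|\bar x-x_0\|\le b+3\epsilon$. Since $b\le2$, Eq. (2.4) yields

$$\|x-p\|\le d\tan\psi+\eta/4+\sqrt{21\epsilon}+2\epsilon\le td+\eta .$$

Thus Eq. (1.2) holds. **Q.E.D.**

If Step 1 instead calls $\Pi$ at every cell center, the procedure becomes deterministic and never fails, although it costs more. Running it with $t=0$ and $\eta\to0$ gives a sequence that converges to $p$ under every noise of size $R<\mu/2$.

## 4. SHARPNESS OF THE ESTIMATES

We first show that the factor $\Phi$ cannot be avoided. The reason is that the noise can make a segment of minimizers look like either one of its endpoints. In this section we take $x_0=0$.

**Proposition 4.1:** Let $\theta<1/2$, $n\ge2$, $0\le t\le t^*$, and $\eta\le1/(4n)$. Every method with spread $t$ and accuracy $\eta$ has cost $N\ge\Phi/4$. This holds even for $C=1$, and for oracles whose answer depends only on the query point.

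**Proof:** Let $\phi=\arcsin\theta$, $\psi_0=\arctan t$, and $\psi=\psi_0+4\eta\le\psi_0+1/n$. Then $\Phi=(\cos\psi_0/\cos\phi)^n$. If $\psi\ge\phi$, then $\Phi\le e^{\tan\phi}<4$, and the claim holds because at least one query is needed. So assume that $\psi<\phi$, and let $\lambda=\cos\phi/\cos\psi$.

Draw a pair of unit vectors $z_1,z_2$ uniformly among the pairs at angle $2\psi$. Consider

$$f_i(x)=\|x-z_i\|\quad(i=1,2),\qquad f(x)=dist\big(x,[z_1,z_2]\big).$$

All three functions satisfy Assumption 1.1. For $f$, we have $d=\cos\psi$. Define

$$O_1(x)=\cos\phi\,\frac{x-z_1}{\|x-z_1\|},\qquad O_1(z_1)=0 .$$

This is a valid oracle for $f_1$, since $1-\cos\phi\le\theta$.

Let $w$ be the unit vector from $z_1$ toward $z_2$. Call $x$ *revealing* if $w'(x-z_1)>\theta\|x-z_1\|$. Suppose that $x\ne z_1$ is not revealing. Its projection on the segment is $z_1+sw$ with $0\le s\le\max\{0,w'(x-z_1)\}$. So the unit vector $\nabla f(x)$ makes an angle of at most $\phi$ with $x-z_1$, and

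$$\|\nabla f(x)-O_1(x)\|^2\le1-2\cos^2\phi+\cos^2\phi=\theta^2 .$$

We therefore obtain a valid oracle $\tilde O_1$ for $f$ by using $O_1$ at nonrevealing points and an exact subgradient elsewhere. Define $O_2$ and $\tilde O_2$ symmetrically.

Condition on $z_1$ and on the seed of the method. This fixes its queries against $O_1$. We have $w=-z_1\sin\psi+\omega\cos\psi$, with $\omega$ uniform on the unit sphere of $z_1^\perp$. For a query $x$, let $\chi$ be the cosine of the angle between $\omega$ and the component of $x-z_1$ in $z_1^\perp$. (If this component vanishes, $x$ is not revealing.) By the Schwarz inequality, $x$ can be revealing only if

$$\chi>0,\qquad\sin^2\psi+\chi^2\cos^2\psi>\theta^2 .$$

The second condition is equivalent to $1-\chi^2<\lambda^2$. Thus $\omega$ must lie in a spherical cap with base radius $\lambda$. The area of this cap is at most that of a hemisphere of radius $\lambda$, so its probability is at most $\lambda^{n-2}/2$.

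Now run the method, with one seed, against all four oracles. Except with probability $0.4+N\lambda^{n-2}$, all four runs satisfy Eq. (1.2), and the runs against $O_i$ and $\tilde O_i$ coincide for $i=1,2$. In that event both $z_1$ and $z_2$ are within $t\cos\psi+2\eta$ of $s(f)$, so that $\sin\psi\le t\cos\psi+2\eta$. This is impossible, because

$$\sin\psi-t\cos\psi=\frac{\sin4\eta}{\cos\psi_0}>2\eta .$$

Hence $N\ge0.6\,\lambda^{2-n}$. Finally, $\lambda^2\ge3/4$ and $\lambda^{-n}\ge\Phi e^{-\tan\phi}\ge\Phi e^{-1/\sqrt3}$. Together these give $N\ge\Phi/4$. **Q.E.D.**

For fixed $\theta$ and $t<t^*$, the bound grows exponentially with $n$. So the constant $t^*$ in Prop. 2.2 is the best possible.

Inexact function values do not remove the obstruction at fine accuracy. Since $0\le f_i-f\le2\sin\psi$, the value $f_i(x)-\sin\psi$ is within $\sin\psi$ of both $f_i(x)$ and $f(x)$. For $t=0$, Prop. 4.1 therefore remains true if the oracle also reports function values with an allowed error of at least $4\eta$.

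We now turn to the threshold $\mu/2$.

**Proposition 4.2:** Let $\theta\ge1/2$ and $n\ge1$. No method has finite spread and accuracy $\eta<1/4$.

**Proof:** Let $f(x)=dist(x,B(0,1))$, and for $\|z\|\le1/2$ let $f_z(x)=\|x-z\|$. Let $g(x)$ and $g_z(x)$ be their subgradients of least norm. On the unit ball, $g(x)=0$. Outside it, $g(x)$ and $g_z(x)$ are unit vectors at an angle of at most $\pi/6$. In both cases $\|g(x)-g_z(x)\|\le1$. Hence $(g+g_z)/2$ is a valid oracle for both $f$ and $f_z$.

For $f$ we have $d=0$. Applying Eq. (1.2) to both functions, we find that $\|z-s(f)\|\le2\eta$ with probability at least $0.8$. For two opposite points $z$ of norm $1/2$, both inequalities hold with positive probability. This forces $1\le4\eta$. **Q.E.D.**

## 5. IMPLICATIONS FOR CONSTRAINED PROBLEMS AND SUMS

The upper bounds extend to minimization over a known closed convex set $X$, provided that the oracle can also be queried outside $X$. Suppose that $f$ is $C$-Lipschitz on $\Re^n$, and that its set of minima over $X$ lies in $B(x_0,D)$ and is sharp over $X$ with modulus $\mu$. Let $F=f+(C+\mu)\,dist(\cdot,X)$. For any $x$, with $y=\mathcal P_X[x]$,

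$$F(x)\ge f(y)+\mu\|x-y\|\ge f^*+\mu\,dist(x,X^*).$$

Thus $F$ satisfies Assumption 1.1 with the same $X^*$ and $\mu$, and with $2C+\mu$ in place of $C$. The added term is known exactly, so the noise level is unchanged.

If $f=\sum_{i=1}^mf_i$ and the subgradients of $f_i$ carry noise at most $R_i$, then adding the $m$ answers at a common point gives an oracle (1.1) with $R=\sum_iR_i$. Suppose, as in the network example of [NeB10], that each node rounds the coordinates of its subgradient to the nearest multiple of $1/q$. Then $R=m\sqrt n/(2q)$. The condition $R<\mu$ for reaching the optimal value reads $q>m\sqrt n/(2\mu)$. By Prop. 3.1, one more bit per coordinate is enough to approximate the specific minimizer $p$ to any accuracy.

These conclusions require the query points to be transmitted exactly. Persistent $\epsilon$-subgradient errors, such as those caused by rounding the query points, are outside the scope of our results.
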